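# Which networks can respondent-driven sampling tell apart?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Goel and Salganik observed that two rather different social networks, their two-group and multi-group models, give the respondent-driven sampling (RDS) estimate of prevalence exactly the same distribution. We ask when such agreement must come from a shared group structure. We use their Markov model (symmetric ties, sampling with replacement, a stationary seed) and the sample proportion $\hat p$. Every network reduces to a coarsest group model, its core. Suppose that the core has $k$ groups and that its transition matrix has nullity $d$. We show that any network that gives $\hat p$ the same distribution on all recruitment trees with $2d+3$ coupons has the same core. When $d=0$, the first $2g(k)$ moments of $\hat p$ on three-coupon trees are enough, where $g(k)\approx 3^{k/3}$ is the largest product of positive integers with sum $k$. The first bound is best possible for every $d$, and the second for every $k\ge2$. With unrestricted coupons, the sample size needed to determine a $k$-group core lies, in the worst case, between $2g(k)$ and $4g(k)$.

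KEY WORDS: hidden populations; identifiability; lumpability; multiple recruitment; respondent-driven sampling; social networks; tree-indexed Markov chains

## 1. INTRODUCTION

Respondent-driven sampling (RDS) reaches a hidden population by giving each participant a few coupons, usually three, with which to recruit others [1]. The accuracy of the resulting estimates depends on a social network that the investigator never sees. Goel and Salganik [2] showed that bottlenecks in this network inflate the variance, especially under multiple recruitment. Later work located the critical recruitment rate for general networks [3] and developed estimators that adjust for the dependence [4].

Along the way, Goel and Salganik noticed a coincidence. A population made of two large groups and a population made of many small subgroups can be tuned so that the estimate $\hat p$ has the same distribution in both. The explanation is that merging the small subgroups by type turns the second model into the first. This raises the converse question. If a network behaves like the two-group model, or like any other given model, must it contain that model in the same way? And how many coupons, moments of $\hat p$, or participants does it take to force this conclusion?

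Some neighboring questions have been settled. Under single recruitment the data form a hidden Markov chain. Equivalence is then a matter of linear algebra and need not come from merging states [5, 6], and chains with $k$ and $k'$ states that agree on $k+k'-1$ consecutive observations agree forever [7]. With unlimited branching, equivalence does come from merging states. This was shown for probabilistic transition systems in [8], and for homomorphism counts of trees in [9, 10]. No fixed bound on the branching suffices for all graphs [11, 12]. On the other hand, three branches identify a latent variable under rank conditions when the rival model has the same number of states [13, 14], and a mixture with $k$ components is determined among all mixtures by groups of $2k$ observations [15]. Finally, the theory of tree automata bounds the height of a distinguishing tree by the number of states [16].

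We give sharp answers that allow the rival network to be arbitrary and that use only the distribution of $\hat p$. To our knowledge they are new in each of these settings. The number of coupons needed is controlled by the nullity of a transition matrix, however many groups there are, and the customary three suffice when that matrix is nonsingular. The number of moments needed in the nonsingular case can be exponential in the number of groups, and we find its worst-case value exactly. We also find the worst-case sample size to within a factor of two.

Our proofs use vanishing sums of squares, an idea taken from the truncated moment problem [17] and from the forcing of generalized quasirandom graphs [18]. In the latter setting cycles can be observed, and test graphs of polynomial size suffice [19]. Recruitment produces only trees, and for trees we show that exponential size is unavoidable.

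Section 2 sets up the model and defines the core of a network. Section 3 concerns coupons, and Section 4 concerns moments and sample size. Section 5 returns to the two-group model and discusses what remains open. Appendices A and B contain the proofs of the positive results, and Appendix C constructs the examples.

## 2. EQUIVALENCE OF NETWORKS

### 2.1. The sampling model

A *model* $M=(V,K,\phi)$ consists of a finite set $V$, an irreducible kernel $K$ that is reversible with respect to its stationary distribution $\pi$, and a function $\phi:V\to[0,1]$. Given a finite recruitment tree $T$, the state of the seed is drawn from $\pi$. The recruits of a participant in state $x$ have states drawn independently from $K(x,\cdot)$. Given all the states $X_v$, the infection statuses $Y_v\in\{0,1\}$ are independent with means $\phi(X_v)$. We write

$$Z_T=\sum_{v\in T}Y_v,\qquad \hat p=Z_T/|T|$$

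A *network* in the sense of [2] is the case in which the states are individuals, $K(x,y)=W(x,y)/W_x$ for symmetric edge weights $W$, and $\phi$ indicates infection. If all the total weights $W_x$ are equal, as in the examples of [2], we speak of an *equal-weight network*, and $\hat p$ is the usual RDS estimator. Otherwise our results concern the unweighted proportion. In a general model we think of the states as groups and of $\phi$ as the prevalence within each group.

An *$m$-coupon tree* is one in which nobody has more than $m$ recruits. By reversibility, the joint law of the statuses does not depend on which vertex is the seed. Up to the choice of seed, the $m$-coupon trees are therefore the trees of maximum degree at most $m+1$.

### 2.2. Lumping and the core

We use the following version of lumpability [20]. A partition of $V$ is a *lumping* if, for every class $C$, the two probabilities

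$$\sum_{y\in C}K(x,y)\phi(y)\qquad\text{and}\qquad\sum_{y\in C}K(x,y)(1-\phi(y))$$

depend only on the class of $x$. The *quotient* model has the classes as its states and the induced transition probabilities as its kernel. The prevalence of a class is the $\pi$-weighted average of $\phi$ over it.

**Lemma 2.1.** Every model has a unique coarsest lumping. Call the corresponding quotient its *core*. A model and any of its quotients have the same core, and they give the statuses the same joint law on every tree.

Two models are *equivalent* if their cores agree up to relabeling. A model is *reduced* if it is its own core. The *nullity* of a core is the dimension of the null space of its transition matrix, and the core is *nonsingular* if its nullity is zero. For $0<c<1/2$ and $p_A\ne p_B$, the two-group model of [2] and the matching multi-group model share the nonsingular core

$$K=\begin{pmatrix}1-c&c\\c&1-c\end{pmatrix},\qquad \phi=(p_A,p_B)\tag{1}$$

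Every model is a quotient of a network, obtained by splitting each group into its infected and healthy parts. If $\pi$ and $\phi$ take rational values, the network can be given equal weights. For a suitable $N$, put $N\pi(i)$ people in group $i$, infect $N\pi(i)\phi(i)$ of them, and join members of groups $i$ and $j$ by edges of weight $K(i,j)/\pi(j)$. As in [2], self-edges are allowed.

## 3. EFFECTS OF THE NUMBER OF COUPONS

By Lemma 2.1, infection statuses cannot distinguish equivalent networks. Our first result says how many coupons make the converse true.

**Theorem 3.1.** Let $d\ge0$.

(a) Suppose the core of $M$ has nullity $d$, and let $M'$ be any model. If $\hat p$ has the same distribution under $M$ and $M'$ on every $(2d+3)$-coupon tree, then $M$ and $M'$ are equivalent.

(b) There are two inequivalent equal-weight networks, the first with a core of nullity $d$, that give the statuses the same joint law on every $(2d+2)$-coupon tree.

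Nothing is assumed in (a) about the size or rank of $M'$. The proof uses only trees in which at most one participant has more than $d+2$ recruits.

For nonsingular cores with positive transition probabilities, the third coupon is almost always necessary. Moreover, two coupons can miss an arbitrarily severe bottleneck.

**Theorem 3.2.** Let $M$ be a reduced nonsingular model in which every transition probability is positive.

(a) Suppose $M$ has one group, or has two groups with prevalences $0$ and $1$. Then any model that gives $\hat p$ the same distribution on every one-coupon tree is equivalent to $M$.

(b) In all other cases, for every $0<\eta<1/2$ there is a reduced model with more groups than $M$ that gives the statuses the same joint law as $M$ on every two-coupon tree. Its groups split into two sets of equal stationary mass, and a recruitment crosses between the sets with probability $\eta$. If $\pi$ and $\phi$ are rational, this model is the core of an equal-weight network.

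The exceptions in (a) are the cases in which the statuses themselves form a Markov chain, as was assumed in early work on RDS. In (b) it matters that the rival is reduced. One can always add a bottleneck that has nothing to do with infection, but such a bottleneck disappears from the core. The one in (b) remains.

The third coupon is needed only to exclude singular rivals.

**Proposition 3.1.** If two models both have nonsingular cores and give $\hat p$ the same distribution on every two-coupon tree, then they are equivalent. This fails with one coupon.

## 4. EFFECTS OF THE NUMBER OF GROUPS

### 4.1. Moments of the estimate

Analyses of RDS usually stop at the mean and variance of $\hat p$. We now determine how many moments carry all the information. Define

$$g(k)=\max\{r_1r_2\cdots r_s:\ r_1+\cdots+r_s=k\}$$

where the $r_i$ are positive integers, and put $g(0)=1$. These are the numbers that occur in the clique theorem of Moon and Moser [21]. For $k\ge2$ the maximum is attained with every $r_i\in\{2,3\}$, so that

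$$g(3j)=3^j,\qquad g(3j+1)=4\cdot3^{j-1},\qquad g(3j+2)=2\cdot3^j$$

Directly from the definition, $r\,g(k)\le g(k+r)$ for $r\ge1$, and $g$ is strictly increasing on $k\ge1$.

**Theorem 4.1.** Suppose $M$ has a nonsingular core with $k$ groups, and let $M'$ be any model. If the first $2g(k)$ moments of $\hat p$ agree under $M$ and $M'$ on every three-coupon tree, then $M$ and $M'$ are equivalent.

The number $2g(k)$ cannot be lowered, even if coupons are unlimited.

**Theorem 4.2.** For every $k\ge2$ there are two inequivalent equal-weight networks with nonsingular cores, the first with $k$ groups and the second with at most $k+3$, that have the following property. On every tree, the statuses of any set of at most $2g(k)-1$ participants have the same joint law in both networks. In particular, the first $2g(k)-1$ moments of $\hat p$ agree on every tree.

The function $g$ arises as follows. Suppose a feature of the network first becomes visible in correlations among $t$ participants. Its $r$th power is seen by joining $r$ such configurations at a common recruiter, which involves $rt$ statuses. The network can be arranged so that this power is the only route to the next feature. Each such stage uses $r$ groups and multiplies the order of correlation by $r$. Theorem 4.1 shows that no network with a nonsingular core can conceal its structure more efficiently.

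### 4.2. Sample size

Let $n(k)$ be the least $n$ with the following property. Whenever the core of $M$ has $k$ groups, singular or not, any model that gives $\hat p$ the same distribution as $M$ on all trees with at most $n$ participants is equivalent to $M$. Define

$$\tau(0)=1,\qquad \tau(k)=1+\max_{1\le r\le k}r\,\tau(k-r)$$

**Theorem 4.3.** For every $k\ge2$,

$$2g(k)\le n(k)\le 2\tau(k)-1<4g(k)$$

Table I lists the first values. The growth is exponential, in contrast to the linear bound for single recruitment. For example, $2g(16)=648$. There are thus two inequivalent networks, with cores of 16 and at most 19 groups, whose statuses have the same law in every study of 647 people.

Table I. Bounds on the sample size that determines a core with $k$ groups.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $2g(k)$ | 4 | 6 | 8 | 12 | 18 | 24 | 36 | 54 | 72 |
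| $2\tau(k)-1$ | 5 | 9 | 13 | 21 | 31 | 45 | 67 | 97 | 139 |

## 5. CONCLUSION

### 5.1. Summary

For the model that prompted the question, we obtain a complete converse to the observation of Goel and Salganik.

**Corollary 5.1.** Fix $0<c<1/2$ and distinct $p_A,p_B\in(0,1)$. For any network the following are equivalent.

1. The distribution of $\hat p$ matches that of the two-group model on all trees with *three* coupons.
2. The first *four* moments of $\hat p$ match on all trees.
3. The distribution of $\hat p$ matches on all trees with at most *five* participants.
4. The population splits into sets $A$ and $B$ with the following property. Every member of $A$ recruits an infected member of $A$, a healthy member of $A$, an infected member of $B$, and a healthy member of $B$ with probabilities $(1-c)p_A$, $(1-c)(1-p_A)$, $cp_B$, and $c(1-p_B)$, respectively. The same holds with $A$ and $B$ exchanged.

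None of the numbers three, four, and five can be lowered.

### 5.2. Implications and directions for further research

*Coupons.* Goel and Salganik recommend reducing the number of coupons in order to lower the variance. Our results identify a cost of doing so for a study that also aims to learn about the network. A core that is determined with three coupons can be undetermined with two, at any sample size.

*Testing.* The theorems concern exact equality of distributions and say nothing about the power of a test. Because the proofs rest on sums of squares, quantitative versions may be possible. Covariates and sampling without replacement supply information that we have not used.

*Graphs.* The proof of Theorem 3.1(a) also applies to an adjacency matrix with counting measure. It shows that a graph whose adjacency matrix has nullity $d$ is determined up to fractional isomorphism, among all graphs, by its homomorphism counts from trees of maximum degree at most $2d+4$. Examples like those in [11, 12] must therefore have nullity growing with the degree bound.

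*Open values.* We have not determined $n(k)$ exactly for $k\ge3$. For singular cores, Theorem 4.3 implies that fewer than $4g(k)$ moments on all trees suffice. We do not know whether $2g(k)$ always do.

## APPENDIX A: LUMPINGS AND ALGEBRAS

By an *algebra* we mean a linear space of real functions on a finite set that contains the constants and is closed under products. The algebras are exactly the spaces of functions constant on the classes of a partition, so there are finitely many of them. A partition is a lumping if and only if its algebra $\mathcal A$ is *closed*, meaning that

$$K\mathcal A\subseteq\mathcal A\qquad\text{and}\qquad K(\phi\mathcal A)\subseteq\mathcal A$$

For linear spaces $U$ and $U'$, we write $UU'$ for the span of the products of their elements, and $U^j$ for the $j$-fold product. The kernel $K$ is self-adjoint for $\langle h,h'\rangle=\pi(hh')$.

The law of the statuses is determined by the moments $\mathbb E\prod_{v\in S}Y_v$ for $S\subseteq T$. By the Markov property these can be computed recursively:

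$$b_v=\phi^{1\{v\in S\}}\prod_{w\text{ child of }v}Kb_w,\qquad \mathbb E\prod_{v\in S}Y_v=\pi(b_{\rm root})\tag{A1}$$

*Proof of Lemma 2.1*

An intersection of closed algebras is a closed algebra. Hence there is a smallest one, and it corresponds to the coarsest lumping.

Let $\mathcal A$ be any closed algebra, and let $\bar\phi$ be the orthogonal projection of $\phi$ on $\mathcal A$. This is the prevalence function of the quotient. For $a,a'\in\mathcal A$,

$$\langle a',K((\phi-\bar\phi)a)\rangle=\langle aKa',\phi-\bar\phi\rangle=0$$

Since $K((\phi-\bar\phi)a)$ lies in $\mathcal A$, it is zero. The maps $a\mapsto Ka$, $a\mapsto K(\phi a)$, $a\mapsto\pi(a)$, and $a\mapsto\pi(\phi a)$ on $\mathcal A$ are therefore those of the quotient. It follows that the model and its quotient have the same smallest closed algebra and the same core. By (A1) they also have the same moments. $\square$

To compare two models $M$ and $M'$, we work with functions on the disjoint union $V\sqcup V'$. We write $K$ for the operator that acts on each part by that part's kernel, and $\phi$ for the combined prevalence function. Put $\Lambda(h)=\pi(h)-\pi'(h)$. For $z>0$ define

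$$\phi_z=1-\phi+z\phi>0,\qquad K_zh=K(\phi_zh),\qquad\Lambda_z(h)=\Lambda(\phi_zh)$$

If the children of the root of $T$ carry subtrees $T_1,\dots,T_r$, set $h_T=\prod_iK_zh_{T_i}$, with $h_T=1$ for a single vertex. The Markov property gives

$$\Lambda_z(h_T)=\mathbb E\,z^{Z_T}-\mathbb E'z^{Z_T}\tag{A2}$$

The product $h_Th_{T'}$ is the function associated with the tree obtained by identifying the roots of $T$ and $T'$.

**Lemma A.1.** Either of the following conditions implies that $M$ and $M'$ are equivalent.

(i) Some closed algebra $\mathcal A$ on $V\sqcup V'$ satisfies $\Lambda(a)=\Lambda(\phi a)=0$ for all $a\in\mathcal A$.

(ii) For every $z>0$, there is a $K_z$-invariant algebra on $V\sqcup V'$ on which $\Lambda_z$ vanishes.

*Proof*

Under (i), each class of $\mathcal A$ has the same mass and the same infected mass in both models. In particular it meets both $V$ and $V'$. Closedness shows that the classes restrict to lumpings of $M$ and $M'$ with the same transition probabilities. The two quotients coincide, and Lemma 2.1 applies.

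Under (ii), one algebra serves for two different values of $z$, since there are only finitely many algebras. Both $1$ and $\phi$ are linear combinations of the two functions $\phi_z$, so (i) holds. $\square$

**Lemma A.2.** Let $H$ be a linear space of functions on $V\sqcup V'$, and suppose that $\Lambda_z$ vanishes on $H^2$ for some $z>0$. Then restriction to $V$ is injective on $H$. In particular, $\dim H\le|V|$.

*Proof*

If $h\in H$ vanishes on $V$, then $\pi'(\phi_zh^2)=\pi(\phi_zh^2)=0$, so $h$ vanishes on $V'$ as well. $\square$

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

By Lemma 2.1 we may replace $M$ by its core, and we do so throughout this appendix.

### B.1. Coupons

*Proof of Theorem 3.1(a)*

Fix $z>0$ and put $q=d+2$. Let $U$ be the span of $1$ and the functions $K_zh_T$, where $T$ ranges over rooted trees in which every vertex has at most $q$ children. Then $U^q$ is the span of the corresponding functions $h_T$, and so

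$$K_zU^q\subseteq U\tag{B1}$$

The space $U^{2q}$ is spanned by functions $h_T$ for which the root has degree at most $2q$ and every other vertex has degree at most $q+1$. Re-rooted at a leaf, such a tree uses at most $2q-1=2d+3$ coupons. By (A2), $\Lambda_z$ vanishes on $U^{2q}$. By Lemma A.2, restriction to $V$ is injective on $U^q$.

On $V$ the operator $K_z$ has nullity $d$. Restricting (B1) to $V$ therefore gives $\dim U^q\le\dim U+d$. The chain

$$U\subseteq U^2\subseteq\cdots\subseteq U^q$$

contains $d+1$ inclusions, so one of them is an equality. Multiplying that equality repeatedly by $U$ shows that all higher powers coincide. Thus $U^q$ is an algebra. It is $K_z$-invariant by (B1), and $\Lambda_z$ vanishes on it. Lemma A.1(ii) completes the proof. $\square$

*Proof of Proposition 3.1, first assertion*

Replace both models by their cores, and define $U$ as above with $q=2$. Now $K_z$ is invertible on $V\sqcup V'$, so (B1) gives $U^2=U$. By (A2), $\Lambda_z$ vanishes on this algebra, and Lemma A.1(ii) applies. $\square$

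*Proof of Theorem 3.2(a)*

We may take the rival to be a network with infection indicator $f$. The laws of $Z_T$ on paths with one, two, and three vertices determine the prevalence $p$ and the covariances of statuses at distances $j=0,1,2$. In $M$ these covariances equal $p(1-p)\lambda^j$, where $\lambda$ is the second eigenvalue, or $\lambda=0$ if there is one group. With $\bar f=f-p$, the rival therefore satisfies

$$\|K\bar f-\lambda\bar f\|^2=p(1-p)(\lambda^2-2\lambda^2+\lambda^2)=0$$

Hence its partition by infection status is a lumping, and the quotient is determined by $p$ and $\lambda$. The same argument applies to a network that has $M$ as a quotient, so the cores agree. $\square$

### B.2. Moments

We first bound how slowly a function can generate an invariant algebra. Let $K$ be a linear operator on the functions on a finite set, with $K1=1$, and let $u$ be a function. Let $F_0$ be the constants, and let $F_1$ be the smallest $K$-invariant space containing $1$ and $u$. For $t\ge2$, let $F_t$ be the smallest $K$-invariant space containing

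$$D_t=F_{t-1}+\sum_{0<s<t}F_sF_{t-s}$$

Then $F_sF_t\subseteq F_{s+t}$ for all $s,t\ge0$. Call $t\ge1$ a *jump* if $F_t\ne F_{t-1}$.

**Lemma B.1.** If $t$ is a jump, then $t\le g(\dim F_{t-1})$.

*Proof*

We use induction on $t$, the case $t=1$ being clear. If $t\ge2$ is a jump, then $D_t\ne F_{t-1}$, because $F_{t-1}$ is $K$-invariant. So there is a product

$$x_1\cdots x_r\notin F_{t-1},\qquad x_i\in F_{s_i},\quad s_i\ge1,\quad s_1+\cdots+s_r=t$$

with $r\ge2$. Choose one with $r$ as large as possible, and order its factors so that $s=s_1$ is the largest of the $s_i$. No partial product $x_1\cdots x_j$ lies in $F_{s_1+\cdots+s_j-1}$, since otherwise the whole product would lie in $F_{t-1}$. Hence every partial sum $s_1+\cdots+s_j$ is a jump.

If $s=1$, then $1,\dots,t-1$ are all jumps, and $t\le\dim F_{t-1}\le g(\dim F_{t-1})$.

Suppose $s\ge2$. Then $x_1\notin D_s$, for otherwise expanding $x_1$ would give a product of $r+1$ factors outside $F_{t-1}$. Since $s$ is a jump, we also have $D_s\ne F_{s-1}$. Thus $F_{s-1}\subsetneq D_s\subsetneq F_s$. There are at least $r-2$ further jumps strictly between $s$ and $t$, and so

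$$\dim F_{t-1}\ge\dim F_{s-1}+r$$

By induction, $t\le rs\le r\,g(\dim F_{s-1})\le g(\dim F_{t-1})$. $\square$

*Proof of Theorem 4.1*

Write $g=g(k)$.

*Step 1: isolating the leaves.* Let $T$ have maximum degree at most four, and let $L$ be its set of vertices of degree at most one. By inclusion–exclusion,

$$\sum_{L\subseteq S\subseteq T,\ |S|=j}\mathbb E\prod_{v\in S}Y_v=\sum_{R\subseteq L}(-1)^{|R|}\,\mathbb E\binom{Z_{T\setminus R}}{j}\tag{B2}$$

where $Z_\emptyset=0$. For $j\le2g$ the right side is the same in both models, and hence so is the left. In particular, $\mathbb E\prod_{v\in L}Y_v$ agrees whenever $|L|\le2g$.

*Step 2: an invariant algebra.* Call a rooted tree *binary* if every vertex has at most two children, and call its childless vertices *tips*. Let $b_T$ be the function at the root in (A1) when $S$ is the set of tips. On $V\sqcup V'$, let $U_t$ be the span of $1$ and the functions $Kb_T$, where $T$ is binary with at most $t$ tips. Then

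$$KU_t\subseteq U_t,\qquad K(U_sU_t)\subseteq U_{s+t}$$

Put $Q=\sum_{s+t\le g}U_sU_t$. The space $Q^2$ is spanned by products of at most four functions $Kb_T$ with at most $2g$ tips in all. Hang the corresponding trees from a common root. By (A1), the mean of the product is the expected product of the statuses at the tips. The tips are exactly the leaves of the subtree that they span, so Step 1 shows that $\Lambda$ vanishes on $Q^2$. By Lemma A.2 with $z=1$, restriction to $V$ is injective on $Q$.

Let $J$ be the orthogonal projection onto the range of $K$. Since $K$ is self-adjoint, $J$ is a polynomial in $K$ with no constant term. (Polynomials in the kernel are used in a similar way in [22].) On $V$ the operator $J$ is the identity, because $M$ is nonsingular. Let $x\in U_s$ and $y\in U_t$ with $s+t\le g$. Then $J(xy)\in U_{s+t}$, and $xy-J(xy)$ is an element of $Q$ that vanishes on $V$. It is therefore zero, and

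$$U_sU_t\subseteq U_{s+t}\qquad(s+t\le g)\tag{B3}$$

Define the spaces $F_t$ from $K$ and $u=J\phi\in U_1$. Since $K\phi=Ku$, we have $U_t\subseteq F_t$ for all $t$. By (B3), equality holds for $t\le g$. In particular $F_g\subseteq Q$, and $\dim F_g\le k$. A first jump $t>g$ would have $\dim F_{t-1}\le k$, contrary to Lemma B.1. So there are no jumps after $g$, and

$$\mathcal A=F_g=U_g$$

is a $K$-invariant algebra. It lies in the range of $K$, and $\Lambda$ vanishes on it.

Let $\ell$ be the last jump, with $\ell=0$ if there is none, so that $\mathcal A=F_\ell$. If $\ell\ge1$, Lemma B.1 gives $\ell\le g(k-1)<g$. In either case

$$2\ell+2\le2g\tag{B4}$$

*Step 3: the algebra is closed.* Put $\kappa=\phi-u$. Then $K\kappa=0$ and $\kappa$ vanishes on $V$. In each model $\kappa$ is orthogonal to $\mathcal A$, because $\mathcal A$ lies in the range of $K$. We prove by induction that $K(\kappa F_t)=0$ for $0\le t\le\ell$. The case $t=0$ is $K\kappa=0$.

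Let $t\ge1$. If $t=1$, let $T$ be a root with a single childless child. If $t\ge2$, let $T$ be any binary tree with $t$ tips whose root has two children. The functions $K^ib_T$ with $i\ge0$, together with $F_{t-1}$, span $F_t$. It therefore suffices to fix $T$, put $h=b_T$, and show that $K(\kappa K^ih)=0$ for all $i$.

Join the roots of two copies of $T$ by a path with $n\ge1$ edges. The resulting tree has $2t$ leaves. By (B2) with $j=2t+2$, which (B4) allows, the sum

$$\sum_{\{v,w\}}\mathbb E\Big[\phi(X_v)\phi(X_w)\prod_{a\in L}Y_a\Big]$$

over pairs of distinct non-leaf vertices is the same in both models.

Substitute $\phi=u+\kappa$ at $v$ and $w$. A term with two factors $u$ is the mean of an element of $\mathcal A$, and so agrees in the two models. A term with one factor $\kappa$ can be computed by rooting the tree at that factor. It then has the form $\langle\kappa,a\rangle$ with $a\in\mathcal A$, and is zero. The terms with two factors $\kappa$ vanish in $M$. Consequently their sum vanishes in $M'$.

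Suppose one of $v,w$ is off the connecting path. Then we can label the pair so that $v$ is off the path and $w$ is not a descendant of $v$ in its copy of $T$. The subtree at $v$ has at most $t-1$ tips. It contributes a factor $K(\kappa a)$ with $a\in F_{t-1}$, which is zero by induction. Only pairs on the path remain, and so in $M'$

$$\sum_{\substack{i+j+l=n\\ i,l\ge0,\ j\ge1}}\big\langle\kappa K^ih,\ K^j(\kappa K^lh)\big\rangle=0\qquad(n\ge1)$$

Multiply by $x^{-n-2}$, with $x>1$, and sum over $n$. Writing $y_x=\kappa\cdot(x-K)^{-1}h$, we obtain

$$\big\langle y_x,\ K(x-K)^{-1}y_x\big\rangle=0$$

This is an identity between rational functions of $x$. It therefore also holds when $x>0$ is smaller than the modulus of every nonzero eigenvalue $\lambda$ of $K$. For such $x$, every number $\lambda/(x-\lambda)$ is strictly negative, and the identity forces $Ky_x=0$. Since $Ky_x$ is rational in $x$, it vanishes identically. Expanding at infinity gives $K(\kappa K^ih)=0$ for all $i\ge0$, which completes the induction.

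For $a\in\mathcal A$ we now have $K(\phi a)=K(ua)\in\mathcal A$ and $\Lambda(\phi a)=\Lambda(ua)=0$. Lemma A.1(i) gives the theorem. $\square$

### B.3. Sample size

*Proof of Theorem 4.3*

The lower bound follows from Theorem 4.2, which is proved in Appendix C.

For the upper bound, fix $z>0$. Let $H_e$ be the span of the functions $h_T$ over trees with at most $e$ edges, and put $H_{-1}=0$. Then $H_eH_{e'}\subseteq H_{e+e'}$ and $K_zH_e\subseteq H_{e+1}$. Call a tree $T$ with $e$ edges *essential* if $h_T\notin H_{e-1}$. We claim that an essential tree satisfies

$$|T|\le\tau(\dim H_{e-1})\tag{B5}$$

This holds for a single vertex. Otherwise, let $T_1,\dots,T_r$ be the subtrees at the children of the root, with $T_1$ the largest, and let $T_1$ have $e_1$ edges. Let $T^{(i)}$ consist of the root and the first $i$ of these subtrees. Each of the $r$ trees $T_1,T^{(1)},\dots,T^{(r-1)}$ is essential. Indeed, expressing its function through smaller trees would express $h_T$ through trees smaller than $T$. Their edge counts are distinct and lie in $[e_1,e-1]$, so

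$$\dim H_{e-1}\ge\dim H_{e_1-1}+r$$

Since $|T|\le1+r|T_1|$ and $\tau$ is increasing, (B5) follows by induction.

Now suppose the laws of $\hat p$ agree on all trees with at most $2\tau(k)-1$ vertices, and put $e=\tau(k)-1$. By (A2), $\Lambda_z$ vanishes on $H_{2e}$. By Lemma A.2, $\dim H_e\le k$. If some later space were larger than $H_e$, the first such space would supply an essential tree with more than $\tau(k)$ vertices, contrary to (B5). Hence $H_e$ is a $K_z$-invariant algebra, and Lemma A.1(ii) applies.

It remains to show that $\tau(k)\le2g(k)$. We have $\tau(1)=2$, and we claim that $\tau(j)\le2g(j)-1$ for $j\ne1$. This holds for $j=0$. For $j\ge2$, we bound each candidate $1+r\tau(j-r)$ by induction.

- If $j-r=1$, it equals $2j-1\le2g(j)-1$.
- If $j-r\ne1$ and $r\ge2$, it is at most $1+r(2g(j-r)-1)\le2g(j)-1$.
- If $j-r\ne1$ and $r=1$, it is at most $2g(j-1)\le2g(j)-1$. $\square$

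## APPENDIX C: NETWORKS THAT ARE HARD TO TELL APART

All the examples use the following standard fact about moments.

**Lemma C.1.** Let $\nu$ be a positive measure consisting of $q$ atoms in an open interval $O$. There is a positive measure $\nu'$ consisting of $2q$ atoms at rational points of $O$ with the same moments of orders $0,\dots,2q-1$. If those moments are rational, so are the masses of $\nu'$.

*Proof*

The map from the $q$ masses and $q$ locations to the $2q$ moments has a nonsingular Jacobian, because a nonzero polynomial of degree less than $2q$ cannot have $q$ double zeros. We may therefore add $q$ small atoms elsewhere in $O$ and restore the moments by adjusting the original atoms slightly. Now move all $2q$ locations to nearby rational points and solve the Vandermonde system for the masses. They remain positive by continuity, and they are rational when the moments are. $\square$

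### C.1. Too few coupons

Suppose the groups of a model are points of an affine space and $K(x,y)=w(x,y)\pi(y)$, where $w$ is symmetric and affine in each argument. Put $\mu_1=\phi\pi$ and $\mu_0=(1-\phi)\pi$. The probability of a pattern of statuses $(y_v)$ is

$$\int\prod_{\{v,v'\}\text{ edge of }T}w(x_v,x_{v'})\ \prod_{v\in T}\mu_{y_v}(dx_v)\tag{C1}$$

The integrand has degree at most $\deg(v)$ in $x_v$. On $m$-coupon trees, (C1) is therefore unchanged if the measure at any vertex is replaced by one with the same moments up to order $m+1$.

*Proof of Theorem 3.1(b)*

Let $\pi$ be uniform on $k=d+2$ distinct rational points of $(-1,1)$ with mean zero. Take $w(x,y)=1+xy$ and $\phi(x)=(1+x)/2$. The kernel has rank two, and hence nullity $d$. The function $K\phi$ is affine and nonconstant, and it belongs to every closed algebra. It separates the groups, so the model is reduced.

Use Lemma C.1 to replace $\mu_1$ by a measure $\mu_1'$ on $(-1,1)$ with $2k$ atoms and the same moments up to order $2k-1=2d+3$. Define a second model by $\pi'=\mu_0+\mu_1'$, $\phi'=\mu_1'/\pi'$, and the same $w$. Its kernel is stochastic because $\pi'$ has mass one and mean zero.

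By (C1), the two models agree on all $(2d+2)$-coupon trees. The function $K\phi$ is given by the same affine formula in both, so the second model is also reduced. It has more than $k$ groups, and so the models are inequivalent. All masses are rational, so both are cores of equal-weight networks. $\square$

*Proof of Theorem 3.2(b)*

Identify the $k$ groups with the unit vectors in the affine space $\{x\in\mathbb R^k:\sum_ix_i=1\}$, and set

$$w(x,y)=\sum_{i,j}x_iy_jK(i,j)/\pi(j)$$

Then $w$ is symmetric and $\int w(x,y)\pi(dy)=1$ for every $x$. Also $w(x,y)>0$ whenever $x$ and $y$ lie in a small neighborhood of the simplex.

Outside the cases in (a), one of $\mu_0,\mu_1$ charges at least two groups. Apply Lemma C.1 to two of its atoms, on the line through them and within the neighborhood just described. This replaces the two atoms by four and preserves all moments up to order three. Denote the original pair of measures by $(\mu_0^1,\mu_1^1)$ and the modified pair by $(\mu_0^2,\mu_1^2)$, and put $\pi^\sigma=\mu_0^\sigma+\mu_1^\sigma$.

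The new model has states $(x,\sigma)$, where $\sigma\in\{1,2\}$ is the *side* and $x$, the *position*, is an atom of $\pi^\sigma$. Its kernel and prevalence are

$$K'((x,\sigma),(y,\sigma'))=\theta(\sigma,\sigma')\,w(x,y)\,\pi^{\sigma'}(y),\qquad\phi'(x,\sigma)=\mu_1^\sigma(x)/\pi^\sigma(x)$$

where $\theta$ equals $1-\eta$ for equal sides and $\eta$ otherwise. This kernel is reversible with respect to $\pi^\sigma(x)/2$, and it changes side with probability $\eta$. The masses are rational if those of $M$ are. Given the sides of all participants, a pattern of statuses has probability (C1), with each vertex using the measures of its own side. On a two-coupon tree this equals the probability under $M$.

It remains to show that the new model is reduced. Let $\mathcal A$ be one of its closed algebras, and let $U$ be the space of affine functions of position that belong to $\mathcal A$. Identify an affine function with its values at the unit vectors, so that $U\subseteq\mathbb R^k$.

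For $u,v\in U$, the functions $K'(uv)$ and $K'(\phi'u)$ involve only moments up to order three. They are therefore affine functions of position alone, and they correspond to $K(uv)$ and $K(\phi u)$. Hence $KU^2\subseteq U$ and $K(\phi U)\subseteq U$. Since $K$ is nonsingular and $1\in U$, we get $U^2=U$. So $U$ is a closed algebra of the reduced model $M$, and $U=\mathbb R^k$.

Thus $\mathcal A$ contains every function of position. Choose a position $y$ that occurs only on side 2. Applying $K'$ to its indicator gives $\eta\,w(x,y)\pi^2(y)$ at $(x,1)$ and $(1-\eta)\,w(x,y)\pi^2(y)$ at $(x,2)$. These values differ, so $\mathcal A$ separates all states. $\square$

### C.2. Too few moments

*Proof of Theorem 4.2*

Write $k=r_1+\cdots+r_s$ with $r_j\in\{2,3\}$ and $r_1\cdots r_s=g=g(k)$. For $j<s$, let $\nu_j$ be uniform on $r_j+1$ rational points of $(0,1)$. Let $\nu_s$ be uniform on $r_s$ such points. By Lemma C.1, choose $\nu_s'$ on $(0,1)$ with $2r_s$ atoms and the same moments as $\nu_s$ up to order $2r_s-1$.

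*The groups.* Draw $\xi_1$ from $\nu_1$. If $j<s$ and $\xi_j$ is the largest atom of $\nu_j$, draw $\xi_{j+1}$ from $\nu_{j+1}$, and otherwise stop. The groups of $M$ are the $k$ possible outcomes, and $\pi$ is their law. The groups of $M'$ are the $k+r_s$ outcomes obtained with $\nu_s'$ in place of $\nu_s$. In both models $\phi=\xi_1$. All masses and prevalences are rational, so both models are quotients of equal-weight networks.

*The kernel.* Let $R_j$ be the event that $\xi_j$ is drawn. For $j<s$ and $1\le a\le r_j$, let $P_{j,a}$ be the monic orthogonal polynomial of degree $a$ for $\nu_j$. For $1\le a\le2r_s-1$, let $P_{s,a}$ be the corresponding polynomial for $\nu_s'$. On both models define

$$e_{j,a}=P_{j,a}(\xi_j)\,1_{R_j}$$

Each $e_{j,a}$ has mean zero in both models. If $i<j$, then $e_{i,a}$ is constant on $R_j$, so functions with different first indices are orthogonal. In each model, using its own stationary law, put

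$$K(x,y)=\tfrac12\,1\{x=y\}+\pi(y)\Big[\tfrac12+\varepsilon\sum_{j<s}\big(e_{j,r_j}(x)e_{j+1,1}(y)+e_{j+1,1}(x)e_{j,r_j}(y)\big)\Big]$$

For small $\varepsilon>0$, both kernels are stochastic, reversible, strictly positive, and nonsingular.

*Both models are reduced.* Let $\mathcal A$ be a closed algebra of either model. Since $K$ is invertible, $K\mathcal A=\mathcal A$, and so $K\phi\in\mathcal A$ implies $\phi\in\mathcal A$. Thus $\mathcal A$ contains $1_{R_1}=1$ and $e_{1,1}$. If it contains $1_{R_j}$ and $e_{j,1}$, then it contains every function of $\xi_j$ supported on $R_j$. For $j<s$ these include $1_{R_{j+1}}$ and $e_{j,r_j}$, and

$$Ke_{j,r_j}=\tfrac12e_{j,r_j}+\varepsilon\|e_{j,r_j}\|^2e_{j+1,1}$$

shows that $e_{j+1,1}\in\mathcal A$. By induction, $\mathcal A$ separates all groups. The two models have different numbers of groups and are therefore inequivalent.

*Low-order moments agree.* Give $e_{j,a}$ the weight $a\,r_1\cdots r_{j-1}$. On $V\sqcup V'$, let $E_t$ be the span of $1$ and the functions $e_{j,a}$ of weight at most $t$. Then $\phi\in E_1$, and $\Lambda$ vanishes on every $E_t$. We need two further properties:

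$$E_tE_{t'}\subseteq E_{t+t'}\quad(t+t'<2g),\qquad KE_t\subseteq E_t\quad(t<g)\tag{C2}$$

For the first, if $i<j$ then $e_{i,a}e_{j,b}$ is a multiple of $e_{j,b}$. The product $e_{j,a}e_{j,b}$ is a combination of $1_{R_j}$ and the functions $e_{j,l}$ with $l\le a+b$. When $j=s$, the bound $t+t'<2g$ ensures that $a+b\le2r_s-1$, so this expansion is an identity of polynomials and holds in both models. Finally, $1_{R_j}$ is a combination of $1$ and the functions $e_{i,l}$ with $i<j$, all of which have weight at most that of $e_{j,1}$.

For the second, the functions of weight less than $g$ have degree less than $r_s$ in $\xi_s$. They are therefore mutually orthogonal in both models, and their norms agree. Apart from multiplying each of them by $1/2$, the kernel only links $e_{j,r_j}$ with $e_{j+1,1}$, and these two have equal weights.

Now let $S$ be a set of at most $2g-1$ vertices in any tree. Root the tree at a centroid of $S$, that is, at a vertex whose removal leaves at most $|S|/2<g$ members of $S$ in each component. By (C2) and induction, the function $b_v$ in (A1) lies in $E_t$, where $t$ is the number of members of $S$ in the subtree at $v$. In particular $\Lambda(b_{\rm root})=0$. Thus $\mathbb E\prod_{v\in S}Y_v$ agrees in the two models for every such $S$, which proves the theorem. $\square$

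*Proof of Proposition 3.1, second assertion*

Take the example above with $s\ge2$. The space $E_{r_1}$ is spanned by the functions of $\xi_1$ together with $e_{2,1}$. It is invariant under $K$ and under multiplication by $\phi$, and $\Lambda$ vanishes on it. By (A1), the two models agree on every path. $\square$

*Proof of Corollary 5.1*

Condition 4 says that the core is (1). It implies the other three conditions by Lemma 2.1. The converses are Theorem 3.1(a) with $d=0$, Theorem 4.1 with $g(2)=2$, and Theorem 4.3 with $\tau(2)=3$.

Two coupons do not suffice, by Theorem 3.2(b). The same example shows that four participants do not suffice, since a tree with at most four vertices has maximum degree at most three.

For the moments, observe that the kernel in (1) keeps the current state with probability $1-2c$ and otherwise draws a fresh state from $\pi$. Under any kernel of this form, the joint law of three statuses depends only on $c$, the tree, and the first three moments of $\phi$ under $\pi$. Lemma C.1 replaces the uniform law on $\{p_A,p_B\}$ by a law on four points of $(0,1)$ with the same three moments. The resulting four-group model is reduced, because $K\phi$ separates its groups. It is therefore not equivalent to (1), although the first three moments of $\hat p$ agree on every tree. $\square$
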